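# On the cost of convergence constraints in the identification of output error models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Steepest descent can be made to converge on an ellipsoid of output error models by removing from the input the frequencies at which a positive real condition fails. This paper studies how much bandwidth and input power this costs, for the asymptotic criterion and an identifiable plant in the model set. Suppose that the ellipsoid remains stable when dilated by $1/r$. Then at most a fraction $(4/\pi)\arcsin r$ of the frequencies must be removed, whatever the order and wherever the plant lies in the ellipsoid. The bound is sharp for $r\le1/\sqrt2$, and a smaller sharp bound holds for a plant at the center. For general symmetric convex sets with $n$ poles, the critical value of $r$ is instead of order $1/\log n$. For ellipsoids, the power needed to preserve accuracy grows in the worst case exponentially with the number of zeros. The base is exactly $\tan(\pi/4+\arcsin r)$ when $r\le\sin(1/3)$, and lies between this number and its square for all $r<1/\sqrt2$.

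**Keywords:** System identification, output error identification, experiment design, positive realness, robust stability.

## 1. INTRODUCTION

The output error criterion is not convex, and whether a gradient method reaches its global minimum depends on the input spectrum. Eckhard and Bazanella [2011], building on Bazanella et al. [2008], turned this dependence into a design rule. One fixes an ellipsoid of models around the plant and discards every frequency at which the ratio of the plant denominator to some model denominator has negative real part. The criterion then increases along rays from the true parameter. Eckhard et al. [2013, 2017] developed the approach for input and prefilter design. Hardt et al. [2018] use the same monotonicity, under a sector condition at all frequencies.

The rule is useful only if enough frequencies survive. Eckhard and Bazanella [2011] show that neighborhoods of $0$ and $\pi$ do, but give no estimate of their size. To our knowledge, no general bound is available on the band that is lost or on the additional power that is needed.

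Related work in robust control does not give such a bound. A stable convex family of polynomials can be made positive real at all frequencies by a common filter [Anderson et al., 1990, Rantzer and Megretski, 1994], which is explicit for ellipsoids [Bianchini et al., 2001]. That filter corrects phases, whereas an input spectrum is only a nonnegative weight. Nor can one keep all frequencies by shrinking the ellipsoid by a fixed factor, because the real stability radius can exceed the complex one by any factor [Hinrichsen and Pritchard, 1990].

This work has two objectives. The first is to show that a fixed shrinking factor does keep a fixed fraction of the frequencies, and to find the best fraction. For instance, if the ellipsoid is half the size of a stable one, at least a third of the band is available, at any order and without knowing where in the ellipsoid the plant lies. The second objective is to find the growth rate of the input power. Our lower bound on the power applies to every input that makes the criterion monotone along rays for all plants in the ellipsoid, and not only to the frequency-by-frequency rule.

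Section 2 formulates the constraints. Section 3 bounds the forbidden band, and Section 4 treats the input power. Section 5 gives an example and Section 6 concludes.

## 2. PRELIMINARIES

Consider the system $y(t)=G_0(q)u(t)+e(t)$, with white noise $e$ independent of $u$. Write $z=q^{-1}$ and take the models

$$G(z,\theta)=z^d\,\frac{B(z)}{F(z)},\qquad \deg B\le m,\quad \deg F\le n,\quad F(0)=1 .$$

The vector $\theta$ collects the $m+n+1$ free real coefficients, and $n\ge1$. A denominator is *stable* if it has no zero in $|z|\le1$.

A *plant* is a stable model $\theta_*=(B_0,F_0)$ that is identifiable, in the sense that the map

$$\delta\theta=(\delta B,\delta F)\ \longmapsto\ P=F_0\,\delta B-B_0\,\delta F \tag{1}$$

is injective. This holds if $B_0$ and $F_0$ are coprime and one of them has full degree. The map is then onto the real polynomials of degree at most $m+n$.

Frequencies are identified with points $z=e^{j\omega}$ of the unit circle $\mathbb T$, and $\lambda$ is the uniform probability measure on $\mathbb T$. An input spectrum is a finite measure $\mu$, even in $\omega$, and its power is $\mu(\mathbb T)$. Up to a constant, the asymptotic criterion is $J(\theta)=\int|G-G_0|^2d\mu$. The derivative of $G$ in the direction $\theta-\theta_*$ is $(F_0/F)(G-G_0)$. This gives the identity of Eckhard and Bazanella [2011]:

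$$(\theta-\theta_*)^T\nabla J(\theta)=2\int|G-G_0|^2\,\Re\{F_0/F\}\,d\mu . \tag{2}$$

Only denominators affect the sign of the integrand. Let $\Delta$ be a vector of real polynomials of degree at most $n$ that vanish at $0$, and put

$$\mathcal E_r=\{F_c+x^T\Delta:\ x\text{ real},\ |x|\le r\},\qquad g=\Delta/F_c ,$$

where $|\cdot|$ is the Euclidean norm. We call $\mathcal E=\mathcal E_1$ a *stable ellipsoid* if all its members are stable. Throughout, $\mathcal E$ is stable and $0<r<1$. Let $\Theta_r$ be the convex set of models with $F\in\mathcal E_r$ and arbitrary $B$.

**Definition 1.** A frequency is *admissible* if $\Re\{F_0/F\}>0$ there for all $F_0,F\in\mathcal E_r$. It is *admissible for the center* if this holds for $F_0=F_c$ and all $F\in\mathcal E_r$. Otherwise it is *forbidden*, respectively *forbidden for the center*.

Admissibility for the center is the strict form of the constraint of Eckhard and Bazanella [2011], which requires the true parameter. Admissibility requires only the prior set. Both have closed forms, the second being the classical director circle of an ellipse.

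**Lemma 1.** A frequency is admissible for the center if and only if $r|\Re g|<1$. It is admissible if and only if $r|g|<1$. If $r|g|>1$, some pair in $\mathcal E_r$ has $\Re\{F_0/F\}<0$.

**Proof:** The values of $F/F_c$ form the compact convex set $\{1+x^Tg:|x|\le r\}$, which contains $1$ and omits $0$. Its smallest real part is $1-r|\Re g|$, which gives the first claim.

The frequency is admissible exactly when this set lies in an open quadrant with vertex $0$. This means that, for some $\psi$,

$$\cos\psi>r|\Re\{e^{-j\psi}g\}|,\qquad \sin\psi>r|\Im\{e^{-j\psi}g\}| .$$

Squaring and adding gives $r|g|<1$. The same computation with a closed quadrant gives the last claim.

Conversely, let $r|g|<1$. The quantities $\cos^2\psi-r^2|\Re\{e^{-j\psi}g\}|^2$ and $\sin^2\psi-r^2|\Im\{e^{-j\psi}g\}|^2$ have the positive sum $1-r^2|g|^2$. They exchange values between $\psi=0$ and $\psi=\pi/2$, so they are equal, and both positive, at some $\psi\in[0,\pi/2]$. ∎

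The next lemma is the projected version of the Lyapunov argument of Bazanella et al. [2008].

**Lemma 2.** Let $\theta_*\in\Theta_r$ be a plant. Let $\mu$ be carried by admissible frequencies, with at least $m+n+1$ points of support in $\mathbb T$. From any initial point in $\Theta_r$, steepest descent projected onto $\Theta_r$ converges linearly to $\theta_*$ for every sufficiently small constant step $\gamma$. If $F_0=F_c$, admissibility for the center suffices.

**Proof:** For $\delta\theta=\theta-\theta_*$ we have $|G-G_0|=|P|/|FF_0|$, with $P$ as in (1). The minimum of $\Re\{F_0/F\}/|FF_0|^2$ over $F\in\mathcal E_r$ is positive $\mu$-almost everywhere, and a nonzero $P$ has at most $m+n$ zeros. Hence (2) is at least $c_1|\delta\theta|^2$ on $\Theta_r$, with $c_1>0$.

On the part of $\Theta_r$ no farther from $\theta_*$ than the initial point, $|\nabla J|\le c_2|\delta\theta|$. Projection does not increase the distance to $\theta_*$. Each step therefore multiplies $|\delta\theta|^2$ by at most $1-2\gamma c_1+\gamma^2c_2^2$. ∎

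## 3. THE FORBIDDEN FREQUENCIES

The main step is to control the vector $g$, whose dimension is arbitrary, by a single scalar positive real function.

**Lemma 3.** The principal square root $p=\sqrt{1-g^Tg}$ is analytic on the closed unit disc. It satisfies $\Re p>0$, $p(0)=1$, $p'(0)=0$, and $0<p\le1$ on $[-1,1]$. Moreover,

$$|\Re g|^2<1+(\Im p)^2,\qquad |g|^2<1+|p|^2 . \tag{3}$$

**Proof:** Fix $|z|\le1$ and write $g=\xi+j\eta$. Stability says that no real $x$ with $|x|\le1$ has $x^T\eta=0$ and $x^T\xi=-1$. So the component of $\xi$ orthogonal to $\eta$ has norm less than one. Now

$$1-g^Tg=1-|\xi|^2+|\eta|^2-2j\,\xi^T\eta .$$

If this number is real, then $\xi\perp\eta$, so $|\xi|<1$ and the number is positive. Thus $1-g^Tg$ avoids $(-\infty,0]$, and $p$ is analytic with $\Re p>0$. The other properties of $p$ hold because $g(0)=0$ and $g$ is real on $[-1,1]$.

Write $p=p_1+jp_2$. Comparing real and imaginary parts of $p^2$ gives $p_1p_2=-\xi^T\eta$ and

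$$\delta:=|\xi|^2-1-p_2^2=|\eta|^2-p_1^2 .$$

If $\eta=0$, then $\delta<0$. Otherwise the stability condition reads $(|\xi|^2-1)|\eta|^2<(\xi^T\eta)^2$, that is,

$$(p_2^2+\delta)(p_1^2+\delta)<p_1^2p_2^2 .$$

This forces $\delta<0$, and (3) follows. ∎

We now apply harmonic majorization, as Davis [1974] did for the conjugate function. Define

$$\varphi(r)=\frac4\pi\arcsin r,\qquad \varphi_c(r)=\frac2\pi\arctan\sinh\frac{\pi r}{2\sqrt{1-r^2}} .$$

For real $a\in(-1,1)$, let $K_a=(1-a^2)/|e^{j\omega}-a|^2$ be the Poisson kernel.

**Theorem 4.** For every order and every stable ellipsoid, the forbidden frequencies have $\lambda$-measure at most $\varphi(r)$. The frequencies forbidden for the center have $\lambda$-measure at most $\varphi_c(r)$. The same bounds hold for each measure $K_a\,d\lambda$.

**Proof:** Put $S=\sqrt{1-r^2}/r$. By Lemma 1 and (3), forbidden frequencies have $|p|>S$, and those forbidden for the center have $|\Im p|>S$. On $\Re w>0$ define

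$$h(w)=\frac4\pi\,\Re\arctan\frac wS=\frac2\pi\arg\left(S^2-|w|^2+2jS\,\Re w\right).$$

This function is positive and harmonic, and $h\ge1$ where $|w|\ge S$. Define also

$$h_c(w)=\frac2\pi\arctan\frac{\sinh(\pi\Re w/2S)}{\cos(\pi\Im w/2S)}\qquad(|\Im w|<S),$$

and $h_c=1$ where $|\Im w|\ge S$. In the half-strip, $h_c$ is the harmonic measure of the two horizontal sides. So $h_c$ is positive, continuous and superharmonic on $\Re w>0$.

Both functions are increasing on the positive axis. The measure of the forbidden set is therefore at most

$$\int h(p)\,K_a\,d\lambda=h(p(a))\le h(1)=\varphi(r). \tag{4}$$

Likewise $\int h_c(p)K_a\,d\lambda\le h_c(p(a))\le h_c(1)=\varphi_c(r)$. Finally, $K_0=1$. ∎

For $r=1/2$ the bounds are $2/3$ and about $0.511$. The weights $K_a$ show that the bounds persist under every bilinear warping of the frequency axis. Thus the admissible frequencies cannot all lie far above the bandwidth of a fast-sampled plant.

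The next theorem shows that neither constant can be improved.

**Theorem 5.**

(a) If $r<1/\sqrt2$ and $0<\beta<\arcsin r$, there is a stable ellipsoid with $r|g|>1$ wherever $|\cos\omega|\le\sin2\beta$. This set has measure $4\beta/\pi$.

(b) For $0<r<1$ and $\epsilon>0$, there is a stable ellipsoid with $r|\Re g|>1$ on a set of measure at least $\varphi_c(r)-\epsilon$.

Hence the suprema of the two forbidden fractions, over all orders and stable ellipsoids, are $\min\{1,\varphi(r)\}$ and $\varphi_c(r)$.

**Proof:** We first construct a family of stable ellipses. Let $\zeta$ be a complex polynomial with $\zeta(0)=0$ and $\max_{\mathbb T}|\zeta|<1$. Put $\zeta^*(z)=\overline{\zeta(\bar z)}$ and

$$F_c=1+\zeta\zeta^*,\qquad \Delta=\big(\zeta+\zeta^*,\ -j(\zeta-\zeta^*)\big)^T. \tag{5}$$

These polynomials are real. With $c=x_1+jx_2$,

$$F_c+x^T\Delta=(1+\bar c\zeta)+\zeta^*(\zeta+c).$$

For $|c|\le1$ and $|z|\le1$ we have $|\zeta+c|\le|1+\bar c\zeta|\ne0$ and $|\zeta^*|<1$. So the ellipse is stable.

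Next we choose a limiting $\zeta$. Take $S'>S$. Let $W$ be the half-disc $\{\Re w>0,\ |w|<S'\}$ in case (a), where $S>1$. In case (b) let it be the half-strip $\{\Re w>0,\ |\Im w|<S'\}$. Let $p_*$ map the unit disc conformally onto $W$, with $p_*(0)=1$ and $p_*'(0)<0$. The part of $\partial W$ off the imaginary axis corresponds to an arc centered at $-1$. The measure $\varphi'$ of this arc is $h(1)$, respectively $h_c(1)$, computed with $S'$ in place of $S$.

Put
$$s(z)=\frac{1-p_*(z^2)}{1+p_*(z^2)} .$$
It has real coefficients and $|s|\le1$. The function $s/z^2$ is continuous and zero-free on the closed disc, and positive at $0$.

Let $O$ be the outer function with $O(0)>0$ whose modulus is $1$ on the upper half of $\mathbb T$ and $|s|$ on the lower half. Set $\zeta=zO$, so that $|\zeta|\le1$. Uniqueness of outer functions gives $\zeta\zeta^*=s$. The function $\zeta$ extends analytically across the open upper half-circle, so both $\zeta$ and $\zeta^*=s/\zeta$ are continuous there.

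At a point of that half-circle, write $\zeta=e^{j\vartheta}$ and $\zeta^*=se^{-j\vartheta}$. If $s\neq-1$, a real rotation by $\vartheta$ turns the vector $g=\Delta/F_c$ of (5) into $(1,-jp_*(z^2))^T$. Hence

$$|\Re g|^2=1+(\Im p_*(z^2))^2,\qquad |g|^2=1+|p_*(z^2)|^2 .$$

On the arc $|\omega-\pi/2|<\pi\varphi'/2$, the relevant one of these quantities equals $1+S'^2>1/r^2$. The only exception is $\omega=\pi/2$ in case (b), where $s=-1$.

Finally, replace $\zeta$ by $1-1/k$ times its $k$-th Fejér mean. This polynomial vanishes at $0$ and has modulus less than one. As $k\to\infty$ it converges to $\zeta$, locally uniformly on $\mathbb T\setminus\{\pm1\}$. For large $k$, the strict inequality therefore holds on any given compact subset of the arc, excluding the exceptional point. By symmetry it also holds on the mirror image. Taking $S'$ close to $S$ proves (a) and (b). For $r\ge1/\sqrt2$, use the fact that the forbidden set grows with $r$. ∎

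These ellipses can be thickened slightly to full-dimensional ellipsoids, which preserves stability and can only enlarge the forbidden sets. Lemma 3 and formula (5) were suggested by the parametrization of the crown of real hyperbolic space by the Lie ball; see Krötz and Stanton [2005].

The absence of the order from Theorem 4 depends on the ellipsoidal shape. Let $\mathcal K=-\mathcal K$ be a compact convex set of real polynomials of degree at most $n$ that vanish at $0$. Suppose that $F_c+\mathcal K$ is stable, and apply Definition 1 to $F_c+r\mathcal K$.

**Theorem 6.** For $n\ge2$, the forbidden fraction is at most $C\,(r\log(n/r))^{1/3}$, with an absolute constant $C$. In particular it tends to $0$ if $n\to\infty$ and $r\log n\to0$. On the other hand, there are such sets $\mathcal K_n$, with $F_c=1$, for which the fraction forbidden for the center tends to $1$ whenever $r\log n\to\infty$.

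**Proof:** We begin with the standard common multiplier [Anderson et al., 1990]. Take the branch of $\arg(F/F_c)$ that vanishes at $z=0$. At each frequency, its values for $F\in F_c+\mathcal K$ fill an interval of length less than $\pi$, because the value set is compact, convex and omits $0$. The midpoint of this interval is a continuous odd function of $\omega$.

Let $\Psi$ be analytic in the disc, with this midpoint as the boundary value of $\Re\Psi$ and with $\Psi(0)=0$. Put $\alpha=e^{-j\Psi}$. The maximum principle gives $\Re\{\alpha F/F_c\}>0$ in the disc. By symmetry of $\mathcal K$,

$$|\Re\{\alpha\Delta/F_c\}|\le\Re\alpha\qquad(\Delta\in\mathcal K).$$

Let $H=\max_{\Delta\in\mathcal K}|\Delta/F_c|$, $R=e^{-r/n}$ and $R'=(1+R)/2$. The Schwarz integral formula gives, for $|z|=R$,

$$|\alpha(z)|H(z)\le\int\left|\frac{R'w+z}{R'w-z}\right|\Re\alpha(R'w)\,d\lambda(w).$$

Since $\alpha(0)=1$, the mean of the right side over $|z|=R$ is at most $C\log(n/r)$. Also $|\alpha|^{-1/2}\le\sqrt2\,\Re\{\alpha^{-1/2}\}$, which has mean $\sqrt2$. By Hölder's inequality, the mean of $H^{1/3}$ over $|z|=R$ is at most $C(\log(n/r))^{1/3}$.

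The function $\log\max\{|F_c|,\,4r\max_{\mathcal K}|\Delta|\}$ is subharmonic and at most $n\log|z|+O(1)$ at infinity. Its circular mean is thus convex in $\log|z|$, with slope at most $n$. For $|z|\le1$ this mean equals that of $\log^+(4rH)$. Using $\log^+x\le3x^{1/3}$, we obtain

$$\int_{\mathbb T}\log^+(4rH)\,d\lambda\le r+C\,(r\log(n/r))^{1/3}.$$

If $rH<1/\sqrt2$, all values of $F/F_c$ have argument in $(-\pi/4,\pi/4)$, and the frequency is admissible. So the integrand exceeds $1$ at forbidden frequencies, which proves the upper bound.

For the second part, let $\mathcal K_n$ consist of the polynomials $\Delta=(1+z/2)f$, where $f$ is real, $f(0)=0$, $\deg f<n$, and $|\Re f|\le1/2$ on $\mathbb T$. Then $\Re\{(1+\Delta)/(1+z/2)\}\ge2/3-1/2$ on the closed disc, so $1+\mathcal K_n$ is stable.

Given $\omega\in(0,\pi)$, take $f=\frac14\sum_{k<n}z^k\sin(k\omega)/k$. This choice is allowed, because the partial sums of $\sum_k\sin(kx)/k$ are bounded by $2$. We have $\Im f(e^{j\omega})=\frac18\log n+O_\omega(1)$, and so

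$$\Re\Delta(e^{j\omega})=-\tfrac1{16}\sin\omega\,\log n+O_\omega(1).$$

If $r\log n\to\infty$, each such $\omega$ is eventually forbidden for the center. Dominated convergence completes the proof. ∎

## 4. EXPERIMENT DESIGN

We return to ellipsoids and assume $r<1/\sqrt2$. Write $\varphi=\varphi(r)$, and let $\Omega$ be the admissible set. By Lemma 1, $\Omega$ is defined by a polynomial inequality of degree at most $n$ in $\cos\omega$. It therefore meets $(0,\pi)$ in at most $n+1$ intervals, and this gives a feasibility guarantee for multisine designs.

**Corollary 7.** If $N\ge(m+3n+3)/(2(1-\varphi))$, the grid $\omega_i=(i-\frac12)\pi/N$, $i=1,\dots,N$, contains at least $(m+n+1)/2$ admissible frequencies. A multisine on these frequencies satisfies Lemma 2 for every plant in $\Theta_r$.

**Proof:** By Theorem 4 the intervals contain at least $N(1-\varphi)-(n+1)$ grid points. Each sinusoid contributes two points of $\mathbb T$. ∎

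It remains to find the power needed for a given accuracy. Up to the noise variance, the information matrix $I(\mu)$ of a plant is given by

$$\delta\theta^TI(\mu)\,\delta\theta=\int\frac{|P|^2}{|F_0|^4}\,d\mu , \tag{6}$$

with $P$ as in (1). The question is thus how large a polynomial can be when it is small on $\Omega$. Put

$$\Lambda=\tan\left(\frac\pi4+\arcsin r\right).$$

**Lemma 8.** Let $\Omega'$ be a finite union of closed nondegenerate arcs with $\lambda(\Omega')\ge1-\varphi$. Every polynomial of degree at most $D$ satisfies

$$\max_{\mathbb T}|P|\le\Lambda^{D/k}\max_{\Omega'}|P|$$

with $k=1$. If $\int_{\Omega'}z\,d\lambda=0$, it satisfies this with $k=2$.

The case $k=1$ also follows from the sharp Remez inequality of Tikhonov and Yuditskii [2020]. We need the case $k=2$ to obtain the exact exponent.

**Proof:** Let $U=\mathbb T\setminus\Omega'$, which we may assume nonempty, and put

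$$M(z)=\exp\left(j\pi\int_U\frac{w+z}{w-z}\,d\lambda(w)\right).$$

Integrating arc by arc shows that $M$ is rational. It maps the disc into the upper half-plane, is negative on $U$, and takes values in $[0,\infty]$ on $\Omega'$.

Let $M_*$ be the same function for a single arc $U_*$ with $\lambda(U_*)=\lambda(U)$. It is a Möbius map. Then $\sigma=M_*^{-1}\circ M$ is a finite Blaschke product with $\sigma^{-1}(\mathbb T\setminus U_*)=\Omega'$ and $\sigma(0)=0$. The moment condition gives $\sigma'(0)=0$. By reflection, $\sigma$ has a pole of order at least $k$ at infinity.

Let $V$ be the Green function of the complement of the closed arc $\mathbb T\setminus U_*$, with pole at infinity. Its maximum on $\mathbb T$ is the classical value

$$\log\tan\left(\frac\pi4+\frac{\pi\lambda(U_*)}4\right)\le\log\Lambda .$$

The function $\log|P|-(D/k)V\circ\sigma$ is subharmonic off $\Omega'$ and bounded above at infinity. The maximum principle gives the claim. ∎

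**Lemma 9.** If $r\le\sin(1/3)$, then $\Omega$ contains a symmetric finite union of arcs, of measure at least $1-\varphi$, on which $\cos\omega$ has integral zero.

**Proof:** Put $x=\cos\omega$ and $\chi=h(p)$. Then $\chi\ge0$ and $\mathbf 1_\Omega\ge1-\chi$. By (4) and $p'(0)=0$,

$$\int\chi\,d\lambda=\varphi,\qquad\int\chi x\,d\lambda=0,\qquad\int\chi K_a\,d\lambda\le\varphi .$$

If $\int_\Omega x\,d\lambda=0$, take $\Omega$ itself. Otherwise, after replacing $z$ by $-z$ if necessary, the integral is positive. Since $|g(-1)|<1$, the set $\Omega$ contains a neighborhood of $\pi$. So there is $c\in(0,1)$ for which $\Omega_c=\Omega\cap\{x<c\}$ has $\int_{\Omega_c}x\,d\lambda=0$. Then

$$c\,\lambda(\Omega_c)=\int_\Omega(c-x)_+\,d\lambda\ \ge\ \int(1-\chi)(c-x)_+\,d\lambda=c(1-\varphi)+\int(1-\chi)(x-c)_+\,d\lambda .$$

It suffices to show that the last integral is nonnegative. Choose $a$ with $2a/(1+a^2)=1/(2-c)$, so that

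$$K_a=\frac{\sqrt{(1-c)(3-c)}}{2-c-x}.$$

Since $(x-c)(2-c-x)\le(1-c)^2$, we get $(x-c)_+\le(1-c)^{3/2}K_a/\sqrt2$. Hence

$$\int\chi\,(x-c)_+\,d\lambda\le\varphi\,\frac{(1-c)^{3/2}}{\sqrt2}.$$

On the other hand,

$$\int(x-c)_+\,d\lambda\ge\frac1{\pi\sqrt2}\int_c^1\frac{x-c}{\sqrt{1-x}}\,dx=\frac4{3\pi}\,\frac{(1-c)^{3/2}}{\sqrt2}.$$

The assumption on $r$ is precisely $\varphi\le4/(3\pi)$. ∎

Removing frequencies is only a sufficient way to make (2) nonnegative, since good frequencies might compensate for bad ones. The exact convex constraint on $\mu$ is

$$(\theta-\theta_*)^T\nabla J(\theta)\ge0\quad\text{for all plants }\theta_*\in\Theta_r\text{ and all }\theta\in\Theta_r . \tag{7}$$

The next theorem bounds the power from above using the frequency-by-frequency rule, and from below using only (7).

**Theorem 10.** Let $0<r<1/\sqrt2$.

(a) For every stable ellipsoid there is a constant $C$, independent of $m$, with the following property. The flat spectrum $\nu$ on $\Omega$ with power $C(m+1)^2\Lambda^{2m}$ satisfies $I(\nu)\succeq I(\mu)$ for every plant in $\Theta_r$ and every spectrum $\mu$ of unit power. If $r\le\sin(1/3)$, the power $C(m+1)^2\Lambda^m$ suffices.

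(b) For every $\Lambda'\in(1,\Lambda)$ there are a stable ellipsoid and $c>0$ with the following property for all $m$. If $\mu$ satisfies (7), and $I(\mu)\succeq I(\lambda)$ for some plant in $\Theta_r$, then $\mu$ has power at least $c\,\Lambda'^{\,m}$.

**Proof:** On $\mathbb T$, $|F_0|$ is bounded above and below uniformly over $\mathcal E$. So (6) is comparable to $\int|P|^2d\mu$, with constants independent of $m$.

(a) Let $\Omega'$ be the closure of $\Omega$, or of the set in Lemma 9, and let $D=m+n$. For real $P$, the function $|P|^2$ is a polynomial of degree at most $D$ in $\cos\omega$. Markov's inequality on each interval gives $\max_{\Omega'}|P|^2\le CD^2\int_\Omega|P|^2d\lambda$. By Lemma 8,

$$\int|P|^2d\mu\le\max_{\mathbb T}|P|^2\le CD^2\Lambda^{2D/k}\int_\Omega|P|^2d\lambda ,$$

which proves (a).

(b) Choose $\beta<\arcsin r$ with $\Lambda_1=\tan(\pi/4+\beta)>\Lambda'$. Take the ellipsoid of Theorem 5(a), and put $A=\{|\cos\omega|\le\sin2\beta\}$. By Lemma 1 and compactness, there are finitely many pairs $F_0,F\in\mathcal E_r$ whose weights $w_i=\Re\{F_0/F\}/|F|^2$ satisfy $\min_iw_i<0$ on $A$.

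In (7), take $B=\tau P$ and let $\tau\to\infty$. This gives $\int|P|^2w_i\,d\mu\ge0$ for all real $P$ of degree at most $m$. Approximate $\max(-w_i,0)^{1/2}$ uniformly by cosine polynomials $R_i$, closely enough that $w=\sum_iR_i^2w_i<0$ on $A$. Let $m_0$ be twice their largest degree. Applying the inequality to $z^{m_0/2}R_iP$ and summing gives $\int|P|^2w\,d\mu\ge0$ whenever $\deg P\le m-m_0$. As $w$ is bounded, and bounded away from zero on $A$,

$$\int|P|^2d\mu\le C\,\mu(\mathbb T)\sup_{\mathbb T\setminus A}|P|^2 .$$

Let $\ell=\lfloor(m-m_0)/2\rfloor$ and let $T_\ell$ be the Chebyshev polynomial. Take

$$P=(jz)^\ell\,T_\ell\!\left(\frac{\sin\omega}{\cos2\beta}\right),$$

which is a real polynomial in $z$ of degree $2\ell$. It satisfies $|P|\le1$ off $A$, and $\max_{\mathbb T}|P|\ge\Lambda_1^\ell/2$. Therefore

$$\int|P|^2d\lambda\ge\frac{\Lambda_1^{2\ell}}{4(2\ell+1)} .$$

The information constraint now gives $\mu(\mathbb T)\ge c\Lambda_1^m/(m+1)$. For $m<m_0$ the same bound follows by taking $P=1$ in (6) and decreasing $c$. Since $\Lambda_1>\Lambda'$, this proves (b). ∎

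For $r\le\sin(1/3)\approx0.327$, the worst-case base is therefore exactly $\Lambda$. In this range, replacing the frequency-by-frequency rule by the exact constraint (7) cannot lower it.

This is the cost of monotonicity along rays, and not of excluding local minima. White noise already excludes false local minima when the numerator degree is large enough [Söderström and Stoica, 1982].

## 5. EXAMPLE

Consider a resonance with known pole radius $\rho\in(0,1)$ and uncertain frequency:

$$F_c=1+\rho^2z^2,\qquad\Delta=2\rho z .$$

This segment is stable because $2\rho<1+\rho^2$. Since $|F_c|^2=(1-\rho^2)^2+4\rho^2\cos^2\omega$, Lemma 1 forbids exactly the frequencies with

$$\cos^2\omega\le r^2-\left(\frac{1-\rho^2}{2\rho}\right)^2 .$$

The whole band is admissible only for $r<(1-\rho^2)/(2\rho)$, and this bound tends to zero with the damping. The forbidden fraction, in contrast, never exceeds $(2/\pi)\arcsin r$.

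For $\rho=0.9$, keeping all frequencies requires $r<0.106$. With $r=0.5$, only the band from about $1.06$ to $2.08$ rad is lost, which is $32.5\%$ of the axis. Any sufficiently exciting input outside this band makes projected steepest descent converge, for small enough steps, for every plant and initial model with denominator $1+f_1z+0.81z^2$, $|f_1|\le0.9$.

## 6. CONCLUSION

Convergence constraints on an ellipsoid that is $r$ times a stable one forbid at most a fraction $(4/\pi)\arcsin r$ of the frequencies, at any order. This bound is sharp for $r\le1/\sqrt2$. General symmetric convex sets lose a logarithmic factor in the number of poles. The worst-case input power is exponential in the number of zeros, with base $\Lambda$ for $r\le\sin(1/3)$. For $\sin(1/3)<r<1/\sqrt2$ we have only placed the base between $\Lambda$ and $\Lambda^2$. All results concern the asymptotic criterion, and finite data records are not treated.
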